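# Fast-Sampled Stable Systems with Quantized I.I.D. Inputs Need a Doubly Logarithmic Key for Worst-Case Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Karmoose, Diggavi, Fragouli and Tabuada showed that three key bits per dimension keep an eavesdropper's worst-case distortion nearly maximal, provided the singular values of the system matrix exceed one. We show that without this condition no fixed number of bits suffices, even in dimension one. Consider a stable, controllable, single-input plant with sampling period $h$, i.i.d. uniform $b$-bit inputs, and a Gaussian initial state with the stationary covariance. For small $h$, keeping a fixed fraction of the maximum distortion over arbitrarily long horizons takes $\log_2(1+b^{-1}\log_2(1/h))+O(1)$ key bits. The constant depends only on the plant and the fraction. The lower bound holds for every causal lossless encoder, and the matching scheme is randomized. For scalar systems with fair binary inputs, a deterministic scheme attains the same order.

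## I. Introduction

Distortion-based security uses a short shared key to keep an eavesdropper's estimate of a system far from its true state. The most demanding metric in [1] is the worst-case distortion $D_W$. This is the eavesdropper's conditional mean squared error, minimized over all times and all transcripts. Its ceiling $D_W^{\max}$ is the value she faces with no observations.

Theorem IV.4 of [1] reaches $0.9998\,D_W^{\max}$ with three bits per dimension. It allows any inputs that are independent of the state, but it requires every singular value of the system matrix to exceed one. The scheme hides only the initial state and relies on the dynamics to preserve that uncertainty. A stable system forgets its initial state, so its inputs have to be hidden as well. We ask whether some better scheme can do this with a constant number of bits.

To see the difficulty, consider a hovering drone whose altitude error follows
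$$X_{t+1}=aX_t+U_t ,$$
where $a$ is slightly below one and the thrusts $U_t=\pm1$ are fair coin flips. The stationary variance $\sigma^2=1/(1-a^2)$ is large. The drone reports its state to a receiver, Bob, while an eavesdropper, Eve, listens.

With one key bit, Eve holds two candidate trajectories. When they receive the same thrust, their gap contracts. When they receive opposite thrusts, they may step toward each other. Some transcript therefore brings them close together. With $M$ keys there are still only $2^M$ joint moves, and some transcript balances them so well that the state is within about $2^M$ of the origin. This suggests that $M$ must be at least about $\log_2\sigma$.

Once $M$ exceeds $2\log_2\sigma$, the picture changes. The pigeonhole principle then supplies joint moves that are almost orthogonal to the current list of candidates. Such a move spreads the candidates whichever way the coin falls.

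We turn these observations into the following results. All concern stable, controllable, single-input systems with centered i.i.d. inputs from a finite alphabet, started from a Gaussian state with the stationary covariance.

- **A limit for all encoders.** With $q$ input values and $M$ keys, every causal lossless encoder has $D_W=O(\Gamma^2q^{2M})$ on long horizons, for a fixed input law. Here $\Gamma$ is the total variation of the impulse response. For the drone, $D_W\le16\cdot4^M$ however large $\sigma$ is (Theorem III.1).
- **A deterministic scheme for the drone.** With $k$ bits it attains $D_W\ge\sigma^2\big(1-(\log_2\sigma+7k)/2^{k-1}\big)$ on every horizon. Any fixed fraction of $\sigma^2$ therefore costs $\log_2\log_2\sigma+O(1)$ bits (Theorem IV.2 and Corollary IV.3).
- **The key length for sampled plants.** For a fixed plant, a fixed fraction, a small sampling period $h$ and uniform $b$-bit inputs, the optimal key length with randomized encoding is $\log_2(1+b^{-1}\log_2(1/h))+O(1)$. A bounded key suffices exactly when $b=\Omega(\log(1/h))$ (Theorem IV.6).

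We do not determine the optimal dependence on the fraction or on the dimension.

**Related Work.** Distortion as a measure of secrecy goes back to Yamamoto [3]. Schieler and Cuff [4] showed that very little key is needed for long blocks, and Tsai et al. [5] treated the average distortion of a single transmission. The metric $D_W$ and the shifting and mirroring scheme come from [1], and the extended version [2] also uses three bits per dimension. We know of no earlier lower bound for $D_W$ that forces the key length to grow. The secure estimation schemes of [6], [7] rely on impairments of Eve's channel, whereas here she receives every packet.

The drone argument is a form of Spencer's balancing game [8]. Orthogonal moves produce growth in that game, while a finite set of moves can be confined to a bounded region [9], [10]. An encoder is more general than a player of this game: its moves need not come in opposite pairs, and it may leak the key slowly. We handle both issues by combining Kurtz's random time change [11] with a mutual information bound. Our schemes use pigeonhole partial coloring in the manner of Beck [12], the entropy inequality of Kaimanovich and Vershik [13], and the opposite sorting step of [5]. Keeping copies of a Markov process apart is also studied under the name of shy coupling [14].

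## II. System Model

**Notation.** We write $X_1^t=(X_1,\dots,X_t)$, $[m]=\{1,\dots,m\}$, and $A'$ for the transpose. The conditional covariance matrix is $R_{X|Z}$, and $\succeq$ is the positive semidefinite order. Unmarked norms are Euclidean or operator norms. Entropy $H$ and mutual information $I(\cdot\,;\cdot)$ are in nats.

**System Dynamics.** The state $X_t\in\mathbb R^n$ is measured exactly and obeys
$$X_{t+1}=AX_t+BU_t. \tag{1}$$
The matrix $A$ has spectral radius below one, $B\in\mathbb R^n$, and $(A,B)$ is controllable.

**Inputs and Initial State.** The inputs are i.i.d. with a law $\mu$ of mean zero and variance one. Its support $\mathcal U\subset[-W,W]$ has $q$ elements, so $W\ge1$ and $q\ge2$.

A *$b$-bit input* is uniform on $2^b$ equally spaced values. It can be written as $c_b\sum_{j=1}^b2^{-j}s_j$ with independent fair signs $s_j$ and $c_b\le2$. For such inputs we may take $W\le\sqrt3$.

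The initial state is $X_1\sim\mathcal N(0,\Sigma)$, where $\Sigma=A\Sigma A'+BB'\succ0$. Every $X_t$ then has covariance $\Sigma$.

**Encoding and Decoding Models.** The key $K$ is uniform on $M=2^k$ values, with $k\ge1$. The packet at time $t$ is a real vector $Z_t=\mathcal E_t(X_1^t,K,\omega)$, where $\omega$ is the encoder's private randomness. The variables $K,\omega,X_1,U_1,U_2,\dots$ are independent. An encoder that ignores $\omega$, as in [1], is *deterministic*.

Bob must recover $X_t$ from $(Z_1^t,K)$ almost surely. Eve knows the system and the encoder, and she observes $Z_1^T$.

**Distortion Metric.** We use the metric of [1], ignoring null sets of transcripts:
$$D_W=\operatorname*{ess\,inf}_{Z_1^T}\ \min_{t\in[T]}\ \operatorname{tr}R_{X_t|Z_1^T}\ \le\ D_W^{\max}=\operatorname{tr}\Sigma .$$

**Design Goal.** For $0<\varepsilon<1$, let $k^*(\varepsilon)$ be the least $k$ such that, for every $T$, some encoder attains $D_W\ge(1-\varepsilon)D_W^{\max}$.

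## III. Limits on the Worst Case Distortion $D_W$

The ceiling $D_W^{\max}=\sum_{j\ge0}\|A^jB\|^2$ is the energy of the impulse response. With a fixed key, the attainable distortion is instead controlled by its total variation,
$$\Gamma=\|B\|+\sum_{j\ge0}\|A^{j+1}B-A^jB\| .$$

**Theorem III.1.** *There is a $T_0=T_0(A,B,\mu,k)$ such that, for $T\ge T_0$, every encoder satisfies*
$$D_W\le4\Gamma^2W^2q^{2M}.$$

**Example.** For the drone with $0\le a<1$, we have $\Gamma=2$, $W=1$ and $q=2$. On long horizons,
$$\frac{D_W}{D_W^{\max}}\le\frac{16\cdot4^M}{\sigma^2}. \tag{2}$$
For any fixed key length this tends to zero as $a\uparrow1$. The example meets every hypothesis of [1, Theorem IV.4] except the one on singular values. That hypothesis therefore cannot be dropped, even if the scheme is changed, three is replaced by any constant, and $0.9998$ by any positive fraction.

The theorem follows from a finite-horizon bound. Let $N$ be a Poisson process of unit rate.

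**Lemma III.2** (Proof in Appendix V-A). *Let $L$ be a positive integer, let $1\le\rho\le\sqrt L$, and set*
$$p=\Pr\big(|N(u)-u|\le\rho\text{ for all }u\in[0,3L]\big)^{q^M},\qquad J=\Big\lceil\frac{16W^2Lk}{\rho^2p^2}\Big\rceil .$$
*If $T>JL$, then every encoder satisfies*
$$\sqrt{D_W}\le\Gamma\rho\,(Wq^M+1)+\sqrt{2\operatorname{tr}\big(A^L\Sigma(A^L)'\big)} .$$

Here $p>0$, because the event holds whenever the $j$-th jump of $N$ lies in $(j-1,j)$ for all $j\le3L+1$.

*Proof of Theorem III.1.* Take $\rho=1$, and take $L$ so large that the last term is at most $\Gamma$. Then $\sqrt{D_W}\le\Gamma(Wq^M+2)\le2\Gamma Wq^M$. ∎

## IV. Approaching the Maximum Distortion

Given the packets, each key value $\kappa$ decodes to a *candidate* state $x_\kappa$ at time $t$. Our schemes make $Z_1^T$ independent of $K$, so Eve's posterior is uniform over the $M$ candidates.

Partition the keys into classes, and let $y_\kappa$ be $x_\kappa$ minus the average over its class. The law of total covariance gives
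$$R_{X_t|Z_1^T}\succeq\frac1M\sum_\kappa y_\kappa y_\kappa' . \tag{3}$$
Our task is to keep the right side large at every step.

### A. Building Step: Scalar Case

We start with the initial state, which we hide by a version of the shifting and mirroring of [1]. Let $\Phi$ be the standard normal distribution function. For an integer $m\ge1$, put $\theta^2=2\log_2(2m)$. For $z\in[0,1)$ and $i\in[m]$, define
$$g_i=\Phi^{-1}\big((z+i/m)\bmod1\big),\qquad\hat g_i=g_i\,\mathbf 1\{|g_i|\le\theta\}. \tag{4}$$
Up to null sets, each of the maps $z\mapsto g_i$ and $z\mapsto g_i-2\hat g_i$ is a bijection that carries the uniform law to $\mathcal N(0,1)$.

**Lemma IV.1.** *For almost every $z$, $\ \frac1m\sum_i\hat g_i^2\ge1-7\log_2(2m)/m$.*

*Proof.* For $0\le u<\theta^2$, the set $\{w:u<\Phi^{-1}(w)^2\le\theta^2\}$ consists of two intervals. An interval of length $l$ contains at least $ml-1$ of the $m$ equally spaced points. Integrating over $u$ gives, for $g\sim\mathcal N(0,1)$,
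$$\frac1m\sum_i\hat g_i^2\ge1-\mathbb E\big[g^2\mathbf 1\{|g|>\theta\}\big]-\frac{2\theta^2}m .$$
The expectation is at most $(\theta+1)e^{-\theta^2/2}\le(\theta+1)/m$. Finally, $2\theta^2+\theta+1\le7\log_2(2m)$. ∎

**Theorem IV.2.** *Let $n=1$, $A=a\in[0,1)$, $B=1$ and $\sigma^2=1/(1-a^2)$, and let the inputs be fair signs. For every $k\ge1$ there is a deterministic encoder that attains, on every horizon,*
$$D_W\ge\sigma^2\Big(1-\frac{\log_2\sigma+7k}{2^{k-1}}\Big).$$
*Each packet after the first is a single bit.*

*Proof.* Put $m=2^{k-1}$ and arrange the keys in pairs $(i,+),(i,-)$ for $i\in[m]$. Let $y\in\mathbb R^m$ have entries $y_i=(x_{i,+}-x_{i,-})/2$, and put $\Delta=\log_2\sigma+7k$. We maintain
$$\sigma^2(m-\Delta)\le\|y\|^2\le2km\sigma^2. \tag{5}$$
By (3), the left inequality gives the theorem.

*The first packet.* The initial candidates are $x_{i,+}=\sigma g_i$ and $x_{i,-}=\sigma(g_i-2\hat g_i)$. The system sends the value $Z_1=z$ for which $x_K=X_1$. This value is uniform under every key. Since $y_i=\sigma\hat g_i$ and $\theta^2=2k$, Lemma IV.1 gives (5).

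*Choosing a move.* Let $\ell=\lceil\log_2\sigma\rceil+2k$. By (5),
$$\|y\|_1\le m\sigma\sqrt{2k}\le(2^\ell-1)/2 .$$
Hence, among the $2^\ell$ subset sums of any $\ell$ entries of $y$, two differ by at most $1/2$. Subtracting their indicator vectors gives a nonzero $\eta_0\in\{0,\pm1\}^m$, supported on those entries, with $|y'\eta_0|\le1/2$.

Start from $\eta=0$. While $\eta$ has at least $\ell$ zero entries, find such an $\eta_0$ on $\ell$ of them. Add or subtract it, choosing the sign that keeps $|y'\eta|\le1/2$. Make all choices by a fixed public rule. The result satisfies
$$\eta\in\{0,\pm1\}^m,\qquad|y'\eta|\le\tfrac12,\qquad m-\ell+1\le\|\eta\|^2\le m .$$

*Later packets.* Set $c_{i,\pm}=\pm\eta_i$ if $\eta_i\ne0$, and $c_{i,\pm}=1$ otherwise. The system sends $Z_{t+1}=c_KU_t$. This is a fair sign independent of $(K,Z_1^t)$, so the packets remain independent of the key. Each candidate moves to $ax_\kappa+c_\kappa Z_{t+1}$, and Bob follows candidate $K$.

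The vector $y$ moves to $ay+Z_{t+1}\eta$. For both values of $Z_{t+1}$,
$$a^2\|y\|^2+m-\ell\ \le\ \|ay+Z_{t+1}\eta\|^2\ \le\ a^2\|y\|^2+m+1 .$$
Since $a^2\sigma^2+1=\sigma^2$, $\ell\le\Delta$ and $m+1\le2km$, this preserves (5). ∎

**Complexity:** each step requires at most $m$ sorts of $2^\ell\le2M^2\sigma$ numbers.

**Corollary IV.3.** *For the system of Theorem IV.2, fix $\varepsilon$ and let $a\uparrow1$. Then*
$$\log_2\log_2\sigma-o(1)\ \le\ k^*(\varepsilon)\ \le\ \log_2\log_2\sigma+\log_2(1/\varepsilon)+2+o(1).$$

*Proof.* By (2), we need $M\ge\log_2\sigma-O(1)$. Conversely, fix $\delta>0$ and take the least $k$ with $2^{k-1}\ge(1+\delta)\varepsilon^{-1}\log_2\sigma$. For large $\sigma$ we have $7k\le\delta\log_2\sigma$, so Theorem IV.2 gives the fraction $1-\varepsilon$. ∎

### B. Vector Case and General Inputs

Mirroring requires a symmetric input law, and it takes no advantage of a fine input alphabet. We replace it by resampling. Several blocks of candidates receive input vectors that are independent conditionally on a short *label*. The label records enough to cancel the correlation between the move and the current candidates. The next lemma shows that it reveals little of the inputs' variance.

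**Lemma IV.4** (Proof in Appendix V-B). *Let $v\in\mathbb R^m$ have i.i.d. entries with law $\mu$.*

*(a) For any function $\psi=\psi(v)$, $\ \mathbb E\|\mathbb E[v\,|\,\psi]\|^2\le2W^2H(\psi)$.*

*(b) For $b$-bit inputs and $\psi=Qv$, with $Q$ any matrix, $\ \mathbb E\|\mathbb E[v\,|\,\psi]\|^2\le16H(\psi)/b$.*

We measure the memory of the system by
$$\tau=\sum_{j\ge0}\big\|\Sigma^{-1/2}A^j\Sigma^{1/2}\big\|,\qquad\text{and put}\quad\Lambda=\ln(2nW\tau/\varepsilon).$$

**Theorem IV.5** (Proof in Appendix V-C). *There is an absolute constant $C$ such that, for every system of Section II and every $\varepsilon\in(0,1)$, some randomized encoder with*
$$M\le CW^8n\,\varepsilon^{-4}\Lambda$$
*keys satisfies $R_{X_t|Z_1^T}\succeq(1-\varepsilon)\Sigma$ almost surely, for all $t\le T$ and all $T$. For $b$-bit inputs the same holds with*
$$M\le Cn\,\varepsilon^{-4}(1+\Lambda/b).$$

**Remark:** The guarantee covers every linear function of the state. However, each packet after the first contains $M$ input symbols, and we make no claim of computational efficiency.

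### C. Sampled Plants

Let $\dot x=Fx+Gu$ be a single-input plant with $F$ Hurwitz and $(F,G)$ controllable. Holding each input for a time $h$ gives (1) with
$$A=e^{Fh},\qquad B=\int_0^he^{Fu}G\,du .$$

**Theorem IV.6.** *Fix such a plant.*

*(a) For each $\varepsilon\in(0,1)$ there are constants $h_0>0$ and $C_0$ such that, for all $h\le h_0$ and all $b\ge1$, with $b$-bit inputs,*
$$\Big|\,k^*(\varepsilon)-\log_2\Big(1+\frac{\log_2(1/h)}b\Big)\Big|\le C_0 .$$

*(b) For each input law $\mu$ as in Section II, each $k$ and each $\delta>0$, there are constants $h_1,T_1>0$ such that every $k$-bit encoder has $D_W\le\delta D_W^{\max}$ whenever $h\le h_1$ and $Th\ge T_1$.*

Part (b) says that a fixed key fails within a physical duration that does not grow as sampling gets faster.

*Proof.* As $h\to0$, we have $B=hG+O(h^2)$, $\|A-I\|=O(h)$, and $\|A^j\|=O(e^{-cjh})$ for some $c>0$. Also
$$\Sigma/h\ \to\ \int_0^\infty e^{Fu}GG'e^{F'u}\,du\succ0 .$$
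So for small $h$ the pair $(A,B)$ is controllable, $\Sigma$ has bounded condition number, and
$$\operatorname{tr}\Sigma=\Theta(h),\qquad\Gamma=O(h),\qquad\tau=O(1/h).$$

(a) Theorem IV.5 gives $M=O(1+b^{-1}\log_2(1/h))$. Conversely, Theorem III.1 requires $(1-\varepsilon)\operatorname{tr}\Sigma\le12\Gamma^24^{bM}$. This gives $\log_2(1/h)\le2bM+O(1)$, and hence $1+b^{-1}\log_2(1/h)=O(M)$. None of the constants depends on $b$ or $h$.

(b) Apply Lemma III.2 with $L=\lceil l/h\rceil$ and $\rho=\alpha/\sqrt h$, where $\alpha\le1\le l$ are fixed. Its bound on $\sqrt{D_W}$ is $O(\alpha+e^{-cl})\sqrt h$. This is at most $\sqrt{\delta\operatorname{tr}\Sigma}$ for small $\alpha$ and large $l$.

The process $\sqrt h\,(N(u/h)-u/h)$ converges weakly to Brownian motion, which stays in $(-\alpha,\alpha)$ on $[0,3l+1]$ with positive probability. Thus $p$ is bounded away from zero as $h\to0$. Consequently $J=O(1)$ and $JL=O(1/h)$. ∎

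## V. Appendices

### A. Proof of Lemma III.2

**A window with little leakage.** By the chain rule and $H(K)\le k$, some $t_0\in\{1,1+L,\dots,1+(J-1)L\}$ satisfies, with $t_1=t_0+L\le T$,
$$\iota:=I\big(K;Z_{t_0+1}^{t_1}\,\big|\,Z_1^{t_0}\big)\le\frac kJ\le\frac{\rho^2p^2}{16W^2L}. \tag{6}$$

Since $B\ne0$, Bob can compute $U_t$ from $(Z_1^{t+1},K)$. Running his decoder with every key gives a vector $\xi_t\in\mathcal U^M$ that is a function of $Z_1^{t+1}$ and satisfies $U_t=\xi_t(K)$. If a key gives no valid input, we assign it a fixed element of $\mathcal U$. Put
$$\lambda_t(v)=\Pr(\xi_t=v\,|\,Z_1^t),\qquad\beta_t=\sum_{v\in\mathcal U^M}\lambda_t(v)\,v .$$

The input $U_t$ is centered and independent of $(Z_1^t,K)$, so $\sum_v\Pr(\xi_t=v\,|\,Z_1^t,K)\,v(K)=0$. Therefore
$$|\beta_t(K)|\le W\sum_v\big|\Pr(\xi_t=v\,|\,Z_1^t,K)-\lambda_t(v)\big| .$$
Pinsker's inequality gives $\mathbb E\,\beta_t(K)^2\le2W^2I(K;Z_{t+1}|Z_1^t)$. Summing over the window,
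$$\sum_{t=t_0}^{t_1-1}\mathbb E\,\beta_t(K)^2\le2W^2\iota. \tag{7}$$

**Generating the window from clocks.** We construct $(Z_1^{t_1},K)$ on a larger probability space. First draw $Z_1^{t_0}$. Independently, take independent unit-rate Poisson processes $N_v$, one for each $v\in\mathcal U^M$. Then, for $t=t_0,\dots,t_1-1$:

1. Advance the clock of each $N_v$ at speed $\lambda_t(v)$ until one of the processes jumps. Let $e_t$ be the elapsed time.
2. Set $\xi_t$ equal to the index of the process that jumped.
3. Using fresh randomness, draw $Z_{t+1}$ from its conditional law given $(Z_1^t,\xi_t)$.

Finally, draw $K$ from its conditional law given $Z_1^{t_1}$, again with fresh randomness, and obtain the states by decoding.

By memorylessness, $e_t$ and $\xi_t$ are independent given the earlier steps, with laws $\mathrm{Exp}(1)$ and $\lambda_t$. Hence the packets, key and states have their original joint law. The $e_t$ are i.i.d. and independent of $(Z_1^{t_1},K)$. Given $Z_1^{t_1}$, the key and states are independent of the Poisson processes.

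Let $\mathcal G$ be the event that $|N_v(u)-u|\le\rho$ for all $v$ and all $u\le3L$. It has probability $p$.

Almost surely, $D_W\le\mathbb E[\|X_{t_1}\|^2\,|\,Z_1^T]$. By the tower property the same holds with $Z_1^{t_1}$ in place of $Z_1^T$. Conditional independence then gives
$$D_W\le\mathbb E\big[\|X_{t_1}\|^2\,\big|\,\mathcal G\big]. \tag{8}$$

**The inputs within the window.** After $j\le L$ steps, clock $v$ reads $u_v=\sum_{t=t_0}^{t_0+j-1}e_t\lambda_t(v)$, and the outcome $v$ has occurred $N_v(u_v)\le L$ times. On $\mathcal G$ we have $N_v(3L)\ge2L$, so $u_v\le3L$. The partial sums of the true inputs are
$$S_j:=\sum_{t=t_0}^{t_0+j-1}U_t=\sum_v\big(N_v(u_v)-u_v\big)v(K)+\sum_{t=t_0}^{t_0+j-1}e_t\beta_t(K).$$
Thus, on $\mathcal G$,
$$\max_{j\le L}|S_j|\le\rho Wq^M+Y,\qquad Y:=\sum_{t=t_0}^{t_1-1}e_t|\beta_t(K)| .$$
By Cauchy–Schwarz, $\mathbb Ee_t^2=2$ and (7), we have $\mathbb EY^2\le4LW^2\iota$. So (6) gives $\mathbb E[Y^2|\mathcal G]\le\rho^2$.

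Summation by parts yields
$$X_{t_1}-A^LX_{t_0}=BS_L+\sum_{j=1}^{L-1}\big(A^{L-j}-A^{L-j-1}\big)BS_j .$$
The right side has norm at most $\Gamma\max_j|S_j|$. Therefore
$$\mathbb E\big[\|X_{t_1}-A^LX_{t_0}\|^2\,\big|\,\mathcal G\big]^{1/2}\le\Gamma\rho\,(Wq^M+1). \tag{9}$$

**The state before the window.** Let $\zeta=\|A^LX_{t_0}\|^2$, so that $\mathbb E\zeta=\operatorname{tr}(A^L\Sigma(A^L)')$. The vector $A^LX_{t_0}$ is a linear combination of independent centered scalars with unit variance and fourth moments at most $3W^2$. Expanding $\zeta^2$ gives $\mathbb E\zeta^2\le3W^2(\mathbb E\zeta)^2$.

The variable $\zeta$ is a function of $(Z_1^{t_0},K)$, and $\mathcal G$ is independent of $Z_1^{t_0}$. By data processing,
$$I(\zeta;\mathbf 1_{\mathcal G})\le I(K;\mathbf 1_{\mathcal G}\,|\,Z_1^{t_0})\le\iota .$$

For probability laws $P_1,P_2$, Cauchy–Schwarz and the standard bound $\int(\sqrt{dP_1}-\sqrt{dP_2})^2\le\mathrm{KL}(P_1\|P_2)$ give
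$$|\mathbb E_1f-\mathbb E_2f|^2\le2\,(\mathbb E_1f^2+\mathbb E_2f^2)\,\mathrm{KL}(P_1\|P_2).$$
Apply this to $f=\zeta\mathbf 1_{\mathcal G}$, with $P_1$ the joint law of $(\zeta,\mathbf 1_{\mathcal G})$ and $P_2$ the product of its marginals. Using (6),
$$\mathbb E[\zeta\,|\,\mathcal G]\le\mathbb E\zeta+\frac2p\sqrt{\iota\,\mathbb E\zeta^2}\le2\,\mathbb E\zeta. \tag{10}$$
The lemma follows from (8), (9), (10) and Minkowski's inequality. ∎

### B. Proof of Lemma IV.4

Let $w$ have independent centered entries in $[-W,W]$, and let $\psi$ be any jointly distributed discrete variable. Pinsker's inequality gives $\mathbb E(\mathbb E[w_i|\psi])^2\le2W^2I(w_i;\psi)$. Independence gives $\sum_iI(w_i;\psi)\le I(w;\psi)$. Hence
$$\mathbb E\|\mathbb E[w\,|\,\psi]\|^2\le2W^2I(w;\psi), \tag{11}$$
which proves (a).

For (b), write $v=c_b\sum_{j=1}^b2^{-j}s_j$ with independent uniform $s_j\in\{\pm1\}^m$. Put $V_j=2^{-j}Qs_j$ and $\chi(l)=H(V_1+\dots+V_l)$, with $\chi(0)=0$. Scaling does not change entropy, so every sum of $l$ consecutive $V_j$ has entropy $\chi(l)$. Data processing, as in [13], gives
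$$\begin{aligned}\chi(l+1)-\chi(l)&=I(V_{l+1};V_1+\dots+V_{l+1})\\&\le I(V_{l+1};V_2+\dots+V_{l+1})=\chi(l)-\chi(l-1).\end{aligned}$$
So $\chi$ is concave. Since $H(\psi)=\chi(b)$,
$$I(s_j;\psi)\le I(s_1,\dots,s_j;\psi)=\chi(b)-\chi(b-j)\le\frac jb\,H(\psi).$$
By Cauchy–Schwarz and (11) applied to each $s_j$,
$$\mathbb E\|\mathbb E[v|\psi]\|^2\le4\sum_j2^{-j}\,\mathbb E\|\mathbb E[s_j|\psi]\|^2\le\frac{8H(\psi)}b\sum_jj2^{-j}\le\frac{16H(\psi)}b .\qquad∎$$

### C. Proof of Theorem IV.5

Change coordinates so that $\Sigma=I$. Then $AA'+BB'=I$, so $\|A\|\le1$ and $\|B\|\le1$. Also $\tau=\sum_j\|A^j\|$.

Let $r$ be the least power of two with $r\ge8W^2/\varepsilon$. Let $m$ be the least power of two with
$$m\ge C_1W^4n\varepsilon^{-2}\Lambda\quad\text{(general inputs)},\qquad m\ge C_1n\varepsilon^{-2}(1+\Lambda/b)\quad\text{($b$-bit inputs)},$$
where $C_1$ is a large absolute constant. Then $M=r^2m$ obeys the stated bounds.

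Index the keys by $(c,j,i)\in[r]\times[r]\times[m]$, and call $c$ the *group*. In (3), use the classes obtained by fixing $(c,i)$, so that $\sum_jy_{cji}=0$. Let $P_t$ be the right side of (3) at time $t$. We show that $P_t\succeq(1-\varepsilon)I$.

**The first packet.** Write $m=m_1m_2$, where $m_1$ is the power of two in $[n,2n)$, and write $i=(i_1,i_2)\in[m_1]\times[m_2]$. Take orthogonal rows $o_1,\dots,o_n\in\{\pm1\}^{m_1}$ of a Hadamard matrix.

For $z\in[0,1)^n$, apply (4), with $m_2$ in place of $m$, to each coordinate $z_l$. This gives numbers $g_{l,i_2}$ and $\hat g_{l,i_2}$. Define coordinate $l$ of the candidate $x_{cji}$ to be
$$g_{l,i_2}-\hat g_{l,i_2}+(-1)^j\,o_l(i_1)\,\hat g_{l,i_2}.$$
For each key, this defines a bijection, up to null sets, that carries the uniform law to $\mathcal N(0,I)$. The system sends the $z$ for which $x_K=X_1$, so $Z_1$ is independent of $K$.

Coordinate $l$ of $y_{cji}$ is the last term in the display. By orthogonality, $P_1$ is diagonal. Since $m_2\ge C_1\varepsilon^{-2}/4$, Lemma IV.1 gives $P_1\succeq(1-\varepsilon/2)I$ for large $C_1$. Also $\|y_{cji}\|^2\le2n\log_2(2m_2)\le2m$.

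**Later packets.** We will specify a law $\nu_t$ on $\mathcal U^M$, determined by $Z_1^t$, all of whose marginals equal $\mu$. The system draws $Z_{t+1}$ from $\nu_t$ conditioned on entry $K$ being $U_t$.

Given $(K,Z_1^t)$, the packet then has law $\nu_t$. By induction, $Z_1^T$ is independent of $K$. Each candidate moves to $Ax_\kappa+BZ_{t+1}(\kappa)$, and Bob follows candidate $K$.

Let $d_\kappa$ be $Z_{t+1}(\kappa)$ minus its class average. Then $y_\kappa$ moves to $Ay_\kappa+Bd_\kappa$. Since $|d_\kappa|\le2W$, at all times
$$\|y_\kappa\|\le\sqrt{2m}+2W\tau. \tag{12}$$
With $\gamma=\frac1M\sum_\kappa d_\kappa^2$ and $f=\frac1M\sum_\kappa d_\kappa y_\kappa$, we have
$$P_{t+1}=AP_tA'+\gamma BB'+AfB'+Bf'A'. \tag{13}$$

It suffices to choose $\nu_t$ so that every outcome in its support satisfies
$$\|f\|\le\frac{\varepsilon}{4\tau},\qquad\gamma\ge1-\frac\varepsilon2. \tag{14}$$
Indeed, iterating (13) and using $AA'+BB'=I$ then gives
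$$P_t\succeq\Big(1-\frac\varepsilon2-\frac{\varepsilon}{2\tau}\sum_{j\ge0}\|A^j\|^2\Big)I\succeq(1-\varepsilon)I .$$

**The law within one group.** Fix $c$. Let $Y_c$ be the $rn\times m$ matrix whose $i$-th column stacks $y_{c1i},\dots,y_{cri}$. Put $\delta=\varepsilon/(8W\sqrt n\,\tau)$, and obtain $Q$ by rounding each entry of $Y_c/\delta$ to a nearest integer.

For $v\in\mathcal U^m$, define the label as $\psi(v)=\lfloor Qv\rfloor$, taken entrywise, for general inputs. For $b$-bit inputs, use $\psi(v)=Qv$.

Draw a label from its law under $v\sim\mu^{\otimes m}$. Then draw $v_1,\dots,v_r$ independently from the conditional law of $v$ given that label. Key $(c,j,i)$ receives the input $v_j(i)$, which has law $\mu$.

**The bound on $f$.** The labels agree, so $\|Q(v_j-v_1)\|_\infty\le1$. Including the rounding error,
$$\|Y_c(v_j-v_1)\|_\infty\le\delta+\delta Wm\le2\delta Wm .$$
Because $\sum_jy_{cji}=0$,
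$$\sum_{j,i}d_{cji}\,y_{cji}=\sum_j\sum_i\big(v_j(i)-v_1(i)\big)y_{cji}.$$
The inner sum is the $j$-th block of $Y_c(v_j-v_1)$, so its norm is at most $2\delta Wm\sqrt n$. Summing over $j$ and $c$ gives $\|f\|\le2\delta W\sqrt n=\varepsilon/(4\tau)$, however the groups are coupled.

**The mean of $\gamma$.** Let $\gamma_c=\frac1{rm}\sum_{j,i}d_{cji}^2$, which lies in $[0,W^2]$. By conditional independence,
$$\mathbb E\gamma_c=\Big(1-\frac1r\Big)\Big(1-\frac1m\,\mathbb E\|\mathbb E[v|\psi]\|^2\Big).$$

By (12), the entries of $Q$ are bounded in absolute value by $\bar Q=1+(\sqrt{2m}+2W\tau)/\delta$. Each of the $rn$ entries of $\psi$ takes at most $2m\bar QW+2$ values for general inputs, and at most $2^{b+1}m\bar Q+1$ values for $b$-bit inputs. Lemma IV.4 therefore bounds $\mathbb E\|\mathbb E[v|\psi]\|^2$ by
$$C_2W^2rn(\Lambda+\ln m)\qquad\text{and}\qquad C_2rn\Big(1+\frac{\Lambda+\ln m}b\Big),$$
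respectively. Here $C_2$ is absolute and does not depend on $C_1$.

We have $r\le16W^2/\varepsilon$, $\Lambda\ge\ln2$ and $\ln m\le\ln(2C_1)+5\Lambda$. So each bound is at most $\varepsilon m/4$ once $C_1$ is large. Hence $\mathbb E\gamma_c\ge1-3\varepsilon/8$.

**From the mean to every outcome.** Couple the groups one at a time, arranging $\gamma_c$ in the opposite order to $\gamma_1+\dots+\gamma_{c-1}$, as in [5]. This preserves the law within each group and defines $\nu_t$.

Suppose two oppositely ordered variables each range over an interval of length at most $W^2$. Then so does their sum, since between any two outcomes they change in opposite directions. By induction, $\sum_c\gamma_c$ is always within $W^2$ of its mean. Therefore
$$\gamma=\frac1r\sum_c\gamma_c\ge1-\frac{3\varepsilon}8-\frac{W^2}r\ge1-\frac\varepsilon2 ,$$
which completes (14). The law $\nu_t$ depends on the past only through $r$ bounded integer matrices, so the encoder is measurable. ∎
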